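# Local convergence of the Gauss-Newton-Kurchatov method without conditions on second-order divided differences

Claude

*Autonomous unpublished manuscript*

The local convergence theorem of Shakhno and Yarmola for the Gauss-Newton-Kurchatov method assumes Lipschitz conditions on the first- and second-order divided differences of the part $G$ of the residual $F+G$. We show that the second-order condition can be removed with no loss in the admissible size of the residual, provided that $F'$ satisfies a two-point Lipschitz condition and the divided difference is of mean-value type up to higher-order terms. The resulting residual condition is sharp, and we give an explicit radius and rate of convergence. Examples show that neither proviso can be omitted. Under the radius Lipschitz condition and for an arbitrary Lipschitz divided difference, we prove convergence under a stronger residual condition whose constant is within 8% of the best possible. Under the original hypotheses we obtain a larger convergence ball, as far as the domain permits.

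*Key words and phrases:* nonlinear least squares problem, Gauss-Newton-Kurchatov method, local convergence, divided difference, residual condition, radius of convergence.

## Introduction

Overdetermined systems and data fitting lead to least squares problems in which the derivative of one part of the residual is often unavailable. Such a problem has the form

$$\min_{x\in D}\frac12\|F(x)+G(x)\|^2, \tag{1}$$

where $D\subseteq\mathbb R^n$ is open and convex, $F,G:D\to\mathbb R^m$ and $m\ge n$. We use the Euclidean norm and the corresponding operator norm. A divided difference of $G$ is a matrix function $G(u,v)$ such that $G(u,v)(u-v)=G(u)-G(v)$. For problem (1), Shakhno [9] introduced the Gauss-Newton-Kurchatov method

$$
\begin{aligned}
A_k&=F'(x_k)+G(2x_k-x_{k-1},x_{k-1}),\\
x_{k+1}&=x_k-(A_k^TA_k)^{-1}A_k^T(F(x_k)+G(x_k)),\qquad k=0,1,\dots
\end{aligned}\tag{2}
$$

Its local convergence was proved in [9] under classical Lipschitz conditions. The radius was enlarged in [1] by means of center and restricted Lipschitz constants.

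Shakhno and Yarmola [10, Theorem 1] used the generalized conditions of Wang [11]. Let $x^*$ solve (1), and put $\rho(x)=\|x-x^*\|$. Their proof rests on the inequalities

$$\|F'(x)-F'(x^*+\tau(x-x^*))\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du,\qquad 0\le\tau\le1, \tag{3}$$

$$\|G(x,y)-G(u,v)\|\le M(\|x-u\|+\|y-v\|), \tag{4}$$

$$\|G(x+h,x-h)-G(x,x)\|\le N\|h\|^2. \tag{5}$$

In [10], the Lipschitz conditions on the two divided differences involve nondecreasing functions $M(u)$ and $N(u)$. Splitting a segment into $J$ equal parts and letting $J\to\infty$ turns these into the constants $M=M(0+)$ and $N=N(0+)$, so nothing is lost by using constants. The second-order condition enters only through its consequence (5). The derivation of (5) presupposes symmetric divided differences (see Example 3), so we regard (5) itself as the second-order hypothesis.

Let $A_*=F'(x^*)+G(x^*,x^*)$, $\|(A_*^TA_*)^{-1}\|\le B$ and $\|F(x^*)+G(x^*)\|\le\eta$. The radius in [10] exists only if

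$$B\eta\,(L(0+)+2M)<1. \tag{6}$$

Condition (4) implies that $G$ is differentiable and that $G'(x)=G(x,x)$ is $2M$-Lipschitz, because $\|G(y)-G(x)-G(x,x)(y-x)\|\le M\|y-x\|^2$. Condition (5) requires more smoothness. It fails for $x|x|$ and for $\max\{x,0\}^2$. If it is simply discarded, the reflected node $2x_k-x_{k-1}$ makes the usual estimates produce $4M$ in place of $2M$ in (6).

Our main result, Theorem 1, avoids this loss when $F'$ satisfies a two-point Lipschitz condition and $G(u,v)$ agrees up to $o(\|u-v\|)$ with the classical mean-value divided difference (see [8])

$$\overline G(u,v)=\int_0^1G'(v+t(u-v))\,dt. \tag{7}$$

Under (4), the latter requirement holds if $n=1$, if $G$ is separable and the componentwise divided difference is used, or if (5) holds. In the remaining cases, (6) is recovered by averaging the given divided difference over a fixed number of subsegments. The proof does not seek a decrease of the error at each step. It uses a quadratic functional of two consecutive steps, obtained from the parallelogram law.

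Theorem 2 assumes only (3) and (4), with (5) optional. It contains the theorem of [10] and improves its radius.

Conditions of $\omega$-type on $F'$ and on the first-order divided difference were considered in [3]. We know that work only from its abstract and do not compare constants with it. However, Example 3 shows that no theorem admitting every divided difference that satisfies (4) can reach the threshold (6).

## 1 Local convergence analysis

Throughout this section $F$ and $G$ are continuously differentiable on $D$, $H=F+G$, and $x^*$ solves (1). We put $H_*=H(x^*)$ and $A_*=H'(x^*)$, and write $\Omega(x^*,r)$ for the open ball of radius $r$ about $x^*$. We assume that $A_*$ has full column rank and that

$$\|(A_*^TA_*)^{-1}\|\le B=\sigma^{-2},\qquad \|H_*\|\le\eta,\qquad \Omega(x^*,3R)\subseteq D,$$

where $\sigma,R>0$. The constant $M$ is positive, and $L$ is nonnegative and nondecreasing on $[0,R]$. For a sequence $\{x_k\}$ we write

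$$d_k=x_k-x_{k-1},\qquad\theta_k=\|d_k\|,\qquad\rho_k=\rho(x_k),\qquad\delta=\max\{\rho_0,\rho_{-1}\}.$$

We need three lemmas. The first one takes the place of (5).

**Lemma 1.** *Suppose that*

$$\|G'(x)-G'(y)\|\le2M\|x-y\|,\qquad x,y\in D. \tag{8}$$

*Let $x_{-1},\dots,x_K$ be arbitrary points with $x_k\pm d_k\in D$ for $0\le k\le K$. Let $z\in\mathbb R^m$, $\|z\|\le1$, and put $w_k=\overline G(x_k+d_k,x_k-d_k)^Tz$. Then there are numbers $P_k\in[0,\theta_k]$, $0\le k\le K$, and $Q_k\ge0$, $0\le k<K$, such that*

$$\|w_{k+1}-w_k\|\le M(Q_k+P_{k+1}),\qquad P_k^2+Q_k^2\le\theta_k^2+\theta_{k+1}^2,\qquad 0\le k<K. \tag{9}$$

*Proof.* The divided difference (7) is symmetric, and (8) gives $\|\overline G(x,u)-\overline G(x,v)\|\le M\|u-v\|$. Put $w_k^\pm=\overline G(x_k,x_k\pm d_k)^Tz$. Splitting the integral at the midpoint gives $w_k=(w_k^++w_k^-)/2$. Define

$$P_k=\|w_k-w_k^-\|/M,\qquad Q_k=\|w_k-w_{k+1}^-\|/M.$$

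The first inequality in (9) is the triangle inequality. Also $2MP_k=\|w_k^+-w_k^-\|\le2M\theta_k$.

By symmetry, $w_{k+1}^-=\overline G(x_k,x_k+d_{k+1})^Tz$. Hence, for both signs,

$$\|(w_k-w_{k+1}^-)\pm(w_k-w_k^-)\|=\|w_k^\pm-w_{k+1}^-\|\le M\|d_{k+1}\mp d_k\|.$$

We square these two inequalities, add them, and apply the parallelogram law on each side. This gives $2M^2(Q_k^2+P_k^2)\le2M^2(\theta_{k+1}^2+\theta_k^2)$. □

**Lemma 2.** *Let $a>0$, $b,c\ge0$ and $a+2b+c<1$. Then the positive root $q$ of*

$$(1-b)q^2=aq+b+c \tag{10}$$

*is less than $1$. Suppose that nonnegative numbers $\theta_k,P_k,Q_k$ satisfy $P_k\le\theta_k$ for $0\le k\le K$, and that for $0\le k<K$ they satisfy $P_k^2+Q_k^2\le\theta_k^2+\theta_{k+1}^2$ and*

$$\theta_{k+2}\le a\theta_{k+1}+c\theta_k+b(Q_k+P_{k+1}). \tag{11}$$

*Then $\theta_{k+1}^2\le q^{2k}(\theta_1^2+\theta_0^2)$ for $0\le k\le K$.*

*Proof.* At $q=1$ the left side of (10) exceeds the right side, so the positive root is less than $1$. By (10), the weights $aq$, $c$, $b$, $bq^2$ have sum $q^2$. We apply the Cauchy–Schwarz inequality with these weights to the numbers $\theta_{k+1}/q$, $\theta_k$, $Q_k$, $P_{k+1}/q^2$. Then (11) yields

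$$
\begin{aligned}
\theta_{k+2}^2&\le aq\,\theta_{k+1}^2+cq^2\theta_k^2+bq^2Q_k^2+bP_{k+1}^2\\
&\le(aq+bq^2)\theta_{k+1}^2+q^2\big((b+c)\theta_k^2-bP_k^2\big)+bP_{k+1}^2.
\end{aligned}
$$

Put

$$W_k=\theta_{k+1}^2+(b+c)\theta_k^2-bP_k^2.$$

Since $aq+bq^2=q^2-b-c$, the last inequality says that $W_{k+1}\le q^2W_k$. Finally, $W_k\ge\theta_{k+1}^2$ because $P_k\le\theta_k$, and $W_0\le\theta_1^2+\theta_0^2$. □

The third lemma is a standard perturbation estimate. Bounds of this kind, which do not involve $\|A_*\|$, are used for the Gauss-Newton method in [5].

**Lemma 3.** *Let $\|A-A_*\|\le\varepsilon<\sigma$ and $\beta=1/(\sigma-\varepsilon)$. Then $A^\dagger=(A^TA)^{-1}A^T$ exists, $\|A^\dagger\|\le\beta$ and $\|(A^TA)^{-1}\|\le\beta^2$. For $x\in D$ put*

$$x_+=x-A^\dagger H(x),\qquad y=H(x)-H_*-A(x-x^*),\qquad s=H(x)+A(x_+-x).$$

*Then $A^Ts=0$ and*

$$\rho(x_+)\le\beta\|y\|+\beta^2\eta\|A-A_*\|,\qquad\|s-H_*\|\le\|y\|+\beta\eta\varepsilon. \tag{12}$$

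*Proof.* The least singular value of $A$ is at least $\sigma-\varepsilon$, which gives the bounds on the inverses. The equality $A^Ts=0$ follows from the definition of $x_+$. Since $x^*$ is a minimizer, $A_*^TH_*=0$, and so $A^TH_*=(A-A_*)^TH_*$. Therefore

$$
\begin{aligned}
x_+-x^*&=-A^\dagger y-(A^TA)^{-1}(A-A_*)^TH_*,\\
s-H_*&=y+A(x_+-x^*)=(I-AA^\dagger)y-(A^\dagger)^T(A-A_*)^TH_*.
\end{aligned}
$$

As $I-AA^\dagger$ is an orthogonal projector, (12) follows. □

We can now state the main result.

**Theorem 1.** *Let $G'$ satisfy (8), and let*

$$\|F'(x)-F'(y)\|\le L(\max\{\rho(x),\rho(y)\})\,\|x-y\|,\qquad x,y\in\Omega(x^*,R). \tag{13}$$

*Suppose that the divided difference used in (2) satisfies*

$$\|G(x+h,x-h)-\overline G(x+h,x-h)\|\le\nu(\|h\|)\,\|h\|,\qquad x\pm h\in D,\quad\|h\|\le2R, \tag{14}$$

*where $\nu$ is nonnegative and nondecreasing, and that*

$$B\eta\,\big(L(0+)+2M+2\nu(0+)\big)<1. \tag{15}$$

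*For $r\in(0,R]$ put $\ell=L(r)$, $\nu_r=\nu(2r)$ and*

$$\varepsilon=(\ell+4M+2\nu_r)r,\qquad\beta=\frac1{\sigma-\varepsilon},\qquad\zeta=\varepsilon(r+\beta\eta),$$

$$a=\beta\varepsilon+\beta^2\eta(\ell+\nu_r)+\beta^2\zeta(\ell+3M+\nu_r),\qquad b=\beta^2\eta M,\qquad c=\beta^2\eta\nu_r+\beta^2\zeta(M+\nu_r).$$

*Then $\varepsilon<\sigma$ and $a+2b+c<1$ for all sufficiently small $r$. Fix any $r$ with these two properties, let $q\in(0,1)$ be given by (10), and put*

$$C=\max\left\{1,\ \sqrt{\frac{13(2b/3+c)}{1-a-2b}}\right\}.$$

*For all $x_0,x_{-1}\in\Omega(x^*,r/C)$, the iterates (2) exist, stay in $\Omega(x^*,r)$ and converge to $x^*$, with*

$$\|x_k-x^*\|\le\delta\,\min\left\{C,\ \frac{\sqrt{13}\,q^k}{1-q}\right\},\qquad k\ge0. \tag{16}$$

*Moreover, $\limsup\|x_k-x^*\|^{1/k}\le q_0$, where $q_0$ is the largest root of (10) for $a=B\eta(L(0+)+\nu(0+))$, $b=B\eta M$ and $c=B\eta\nu(0+)$.*

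*Proof.* As $r\to0$ we have $\varepsilon\to0$, $\zeta\to0$ and $\beta^2\to B$. Thus $a+2b+c$ tends to the left side of (15), which proves the first assertion.

*One step.* Let $x_k,x_{k-1}\in\Omega(x^*,r)$. Then $\theta_k<2r$ and $x_k\pm d_k\in\Omega(x^*,3R)$. Note that

$$\overline G(x_k+d_k,x_k-d_k)=\frac12\int_{-1}^1G'(x_k+td_k)\,dt,\qquad\frac12\int_{-1}^1\rho(x_k+td_k)^2\,dt=\rho_k^2+\frac{\theta_k^2}3.$$

Hence (8), (13) and (14) give

$$\|A_k-H'(x_k)\|\le(M+\nu_r)\theta_k, \tag{17}$$

$$\|A_k-A_*\|\le\ell\rho_k+2M\sqrt{\rho_k^2+\theta_k^2/3}+\nu_r\theta_k\le\varepsilon. \tag{18}$$

By Lemma 3, $x_{k+1}$ exists. The derivative $H'$ is $(\ell+2M)$-Lipschitz on $\Omega(x^*,r)$. So, by (17), every $x\in\Omega(x^*,r)$ satisfies

$$
\begin{aligned}
\|H(x)-H(x_k)-A_k(x-x_k)\|&\le\big((\ell/2+M)\|x-x_k\|+(M+\nu_r)\theta_k\big)\|x-x_k\|\\
&\le\varepsilon\|x-x_k\|.
\end{aligned}\tag{19}
$$

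Put $s_k=H(x_k)+A_kd_{k+1}$. From Lemma 3, (18), and (19) with $x=x^*$, we obtain

$$A_k^Ts_k=0,\qquad\|s_k-H_*\|\le\zeta, \tag{20}$$

and

$$\rho_{k+1}\le a\rho_k+2b\sqrt{\rho_k^2+\theta_k^2/3}+c\theta_k.$$

Since $a+2b+c<1$, the Cauchy–Schwarz inequality turns the last estimate into

$$\rho_{k+1}^2\le(a+2b)\rho_k^2+(2b/3+c)\theta_k^2. \tag{21}$$

*Two consecutive steps.* Suppose that $x_{-1},\dots,x_K\in\Omega(x^*,r)$, and let $0\le k<K$. Since $A_k^Ts_k=0$, we have

$$d_{k+2}=-A_{k+1}^\dagger\big(H(x_{k+1})-s_k\big)-(A_{k+1}^TA_{k+1})^{-1}(A_{k+1}-A_k)^Ts_k.$$

By (20) and by (19) with $x=x_{k+1}$,

$$\theta_{k+2}\le\beta\varepsilon\theta_{k+1}+\beta^2\|(A_{k+1}-A_k)^TH_*\|+\beta^2\zeta\|A_{k+1}-A_k\|. \tag{22}$$

Write $H_*=\eta z$ with $\|z\|\le1$. Lemma 1, together with (13) and (14), gives

$$\|(A_{k+1}-A_k)^TH_*\|\le\eta\big(\ell\theta_{k+1}+\nu_r(\theta_k+\theta_{k+1})+M(Q_k+P_{k+1})\big).$$

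From (17) we get

$$\|A_{k+1}-A_k\|\le(\ell+3M+\nu_r)\theta_{k+1}+(M+\nu_r)\theta_k.$$

Substituting these two bounds into (22), we arrive at (11).

We have $\theta_0\le2\delta$. Then (21) gives $\rho_1\le2\delta$, and so $\theta_1\le3\delta$. By Lemma 2,

$$\theta_{k+1}\le\sqrt{13}\,\delta q^k,\qquad0\le k\le K. \tag{23}$$

*Induction.* Assume that $\rho_k\le C\delta$ for $-1\le k\le K$, which is true for $K=0$. Since $C\delta<r$, the point $x_{K+1}$ exists and (23) holds. In particular $\theta_K^2\le13\delta^2$; for $K=0$ this follows from $\theta_0\le2\delta$. By (21) and the choice of $C$,

$$\rho_{K+1}^2\le(a+2b)C^2\delta^2+13(2b/3+c)\delta^2\le C^2\delta^2.$$

Thus all iterates exist, $\rho_k\le C\delta$, and (23) holds for every $k$.

By (23), the sequence converges. Passing to the limit in (21) shows that its limit is $x^*$. Summing (23) completes the proof of (16).

Finally, for each sufficiently small $r$ we may apply (16) to a tail of the sequence. The corresponding $q$ tends to $q_0$ as $r\to0$, which proves the last assertion. □

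Condition (13) holds, for instance, if $F$ is twice differentiable and $\|F''(x)\|\le L(\rho(x))$. For constant $L$ it is the classical Lipschitz condition used in [9].

Recall that the $j$-th column of the *componentwise* divided difference is

$$\frac{G(u^{(1)},\dots,u^{(j)},v^{(j+1)},\dots,v^{(n)})-G(u^{(1)},\dots,u^{(j-1)},v^{(j)},\dots,v^{(n)})}{u^{(j)}-v^{(j)}},$$

where $u^{(j)}$ denotes the $j$-th coordinate of $u$. The quotient is replaced by its limit if $u^{(j)}=v^{(j)}$.

**Corollary 1.** *Let (4), (6) and (13) hold. Then Theorem 1 applies in each of the following cases.*

*(i) $G(u,v)=\overline G(u,v)$, with $\nu=0$. This equality always holds for $n=1$. It also holds for the componentwise divided difference of a separable function $G(x)=\sum_jg_j(x^{(j)})$.*

*(ii) Condition (5) holds, with $\nu(t)=2Nt$.*

*(iii) The divided difference in (2) is replaced by*

$$G_J(u,v)=\frac1J\sum_{j=1}^JG(y_j,y_{j-1}),\qquad y_j=v+\frac jJ(u-v),\qquad J>\frac{4B\eta M}{1-B\eta(L(0+)+2M)},$$

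*with $\nu=2M/J$.*

*Proof.* Condition (8) follows from (4), so only (14) and (15) need to be checked.

(i) For $n=1$ and $u\ne v$ the divided difference is unique, and $G(x,x)=G'(x)$. In the separable case the $j$-th column is the mean of $g_j'$ between $v^{(j)}$ and $u^{(j)}$, which is the $j$-th column of (7).

(ii) Applying the matrix in (5) to $2h$ gives

$$\|G(x+h)-G(x-h)-2G'(x)h\|\le2N\|h\|^3.$$

Any mollification $\widetilde G$ of $G$ satisfies the same inequality on its domain. Replacing $h$ by $th$ and letting $t\to0$, we get $\|\widetilde G'''(x)[h,h,h]\|\le6N\|h\|^3$.

By Banach's theorem [2], the norm of a symmetric multilinear form on a Euclidean space is the supremum of its modulus over equal unit arguments. Applied to $z^T\widetilde G'''(x)$ for unit vectors $z$, this gives $\|\widetilde G'''(x)\|\le6N$. Hence

$$\|\widetilde G'(x+th)-\widetilde G'(x)-t\widetilde G''(x)h\|\le3Nt^2\|h\|^2.$$

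We average over $t\in[-1,1]$ and let the mollification parameter tend to zero. This gives $\|\overline G(x+h,x-h)-G'(x)\|\le N\|h\|^2$. Together with (5), it yields (14) with $\nu(t)=2Nt$. In particular $\nu(0+)=0$.

(iii) The sum $G_J(u,v)(u-v)$ telescopes to $G(u)-G(v)$, so $G_J$ is a divided difference. By (4), $\|G(y_j,y_{j-1})-G'(y)\|\le M\|u-v\|/J$ for every $y\in[y_{j-1},y_j]$. Averaging gives (14) with $\nu=2M/J$, and the choice of $J$ gives (15). □

We now return to the radius condition (3) and to arbitrary divided differences satisfying (4). Following the idea of [1], we also use a nonnegative nondecreasing function $L_0\le L$ such that

$$\|F'(x)-F'(x^*)\|\le\int_0^{\rho(x)}L_0(u)\,du,\qquad x\in\Omega(x^*,R).$$

The choice $L_0=L$ is always possible under (3). We write $N=\infty$ when (5) is not assumed. In that case the terms containing $N$ are omitted from the minima below.

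**Theorem 2.** *Let (3) hold on $\Omega(x^*,R)$, and let (4) and (5) hold on $D$ with $0<N\le\infty$. Suppose that*

$$B\eta(L_0(0+)+2M)<1\quad\text{if }N<\infty,\qquad B\eta(L_0(0+)+4M)<1\quad\text{if }N=\infty. \tag{24}$$

*Put $\omega(r)=\min\{2Mr,4Nr^2\}$ and*

$$E(r)=\int_0^rL_0(u)\,du+2Mr+\omega(r),\qquad\Delta(r)=\frac1r\int_0^rL(u)u\,du+Mr+\omega(r),$$

$$p(r)=\frac{\Delta(r)}{\sigma-E(r)}+\frac{\eta E(r)}{r(\sigma-E(r))^2},\qquad r_1=\sup\{r\in(0,R]:E(r)<\sigma,\ p(r)<1\}.$$

*Then $r_1>0$. If $0<\delta<r_1$, the iterates (2) exist, stay in $\Omega(x^*,r_1)$ and converge to $x^*$. For all $k\ge0$,*

$$\rho_{k+1}\le\beta(\lambda_1\rho_k+\omega_k)\rho_k+\beta^2\eta(\lambda_0\rho_k+\omega_k)\le p(\delta)\max\{\rho_k,\rho_{k-1}\}, \tag{25}$$

*where $\beta=1/(\sigma-E(\delta))$, $\omega_k=\min\{2M\rho_{k-1},N\theta_k^2\}$ and*

$$\lambda_0=\frac1\delta\int_0^\delta L_0(u)\,du+2M,\qquad\lambda_1=\frac1{\delta^2}\int_0^\delta L(u)u\,du+M.$$

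*Proof.* The functions

$$\frac1r\int_0^rL_0(u)\,du=\int_0^1L_0(rt)\,dt,\qquad\frac1{r^2}\int_0^rL(u)u\,du=\int_0^1L(rt)t\,dt,\qquad\frac{\omega(r)}r$$

are nondecreasing. Hence $p$ is nondecreasing on the interval where $E<\sigma$, and $p(0+)<1$ by (24). It follows that $r_1>0$, $E(\delta)<\sigma$ and $p(\delta)<1$.

Suppose that $t_k=\max\{\rho_k,\rho_{k-1}\}\le\delta$, and put $G_k=G(2x_k-x_{k-1},x_{k-1})$. Condition (4) alone gives

$$\|G_k-G(x^*,x^*)\|\le2M\rho_k+2M\rho_{k-1},\qquad\|G_k-G(x_k,x^*)\|\le M\rho_k+2M\rho_{k-1}.$$

If $N<\infty$, comparison with $G(x_k,x_k)$ gives the same bounds with $N\theta_k^2$ in place of $2M\rho_{k-1}$. Integrating (3) over $\tau$ gives

$$\|F(x_k)-F(x^*)-F'(x_k)(x_k-x^*)\|\le\int_0^{\rho_k}L(u)u\,du.$$

Since $\omega_k\le\omega(t_k)\le\omega(\delta)t_k/\delta$, we conclude that

$$\|A_k-A_*\|\le\lambda_0\rho_k+\omega_k\le E(\delta)t_k/\delta,$$

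$$\|H(x_k)-H_*-A_k(x_k-x^*)\|\le(\lambda_1\rho_k+\omega_k)\rho_k\le\Delta(\delta)\rho_k.$$

Lemma 3 with $\varepsilon=E(\delta)$ shows that $x_{k+1}$ exists and that (25) holds. By induction, $t_{k+1}\le t_k\le\delta$ and $t_{k+2}\le p(\delta)t_k$ for all $k$. Therefore $x_k\to x^*$. □

**Corollary 2.** *Let (3)–(5) hold with $N<\infty$, and let $r_*\le R$ be the radius of [10, Theorem 1]. Then Theorem 2 applies and $r_1\ge r_*$. The inequality is strict if $r_*<R$.*

*Proof.* The equation defining $r_*$ in [10] can be written as

$$(\alpha+E_*)\Delta_*+\eta E_*/r_*=\sigma^2-(2\alpha+E_*)E_*. \tag{26}$$

Here $\alpha\ge\|A_*\|\ge\sigma$ and, in terms of the functions $M(u)$, $N(u)$ of that paper,

$$
\begin{aligned}
E_*&=\int_0^{r_*}L(u)\,du+\int_0^{2r_*}M(u)\,du+2r_*\int_0^{2r_*}N(u)\,du\ge E(r_*),\\
\Delta_*&=\frac1{r_*}\int_0^{r_*}L(u)u\,du+\int_0^{r_*}M(u)\,du+2r_*\int_0^{2r_*}N(u)\,du\ge\Delta(r_*).
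\end{aligned}
$$

The right side of (26) is positive, so $E_*<\sigma$. It is also less than $(\sigma-E_*)^2$. Consequently,

$$(\sigma-E(r_*))\Delta(r_*)+\eta E(r_*)/r_*<(\sigma-E(r_*))^2,$$

that is, $p(r_*)<1$. Since $p$ is nondecreasing and continuous, (24) and both claims about $r_1$ follow. □

Equation (26) also gives $r_*<\sigma^2/(4M\alpha)$. The radius $r_1$ does not depend on $\alpha$, so $r_1/r_*\to\infty$ when $\alpha\to\infty$ and the other constants are fixed.

## 2 Examples and numerical results

Examples 1–4 test the sharpness of the hypotheses. In all of them $D=\mathbb R^n$, $m=n+1$ and $H(x)=(x,\,1+f(x))$, where $f(0)=0$ and $2f(x)>-\|x\|^2$ for $x\ne0$. Thus $x^*=0$ is the unique solution of (1), and $B=\eta=1$. If $g_k^T$ is the last row of $A_k$, then (2) is equivalent to

$$x_{k+1}=-g_k\big(1+f(x_k)+g_k^T(x_{k+1}-x_k)\big). \tag{27}$$

We call $x^*$ *unstable* if there are initial pairs arbitrarily close to $x^*$ whose iterates leave a fixed neighbourhood of $x^*$. Instability contradicts the conclusions of both theorems.

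**Example 1.** *The threshold (6) is sharp for every pair of constants $L\ge0$, $M>0$.*

This is the familiar large-residual obstruction for the Gauss-Newton method [4]. Let $n=1$, $F(x)=(x,\,1+Lx^2/2)$, $G(x)=(0,\,Mx^2)$ and $\gamma=L+2M$. Then $\nu=0$, and (27) becomes

$$x_{k+1}=\frac{-\gamma x_k+\gamma^2x_k^3/2}{1+\gamma^2x_k^2}.$$

If $\gamma>1$, the solution is unstable. If $\gamma=1$ and $x_0\ne0$ is small, then $|x_{k+1}/x_k|\to1$, so (16) fails for every $q<1$.

**Example 2.** *A problem covered by Theorem 1 for which (5) fails.*

Let $n=1$, $F(x)=(x,1)$ and $G(x)=(0,\,-Mx|x|)$, where $0<M<1/2$. Since $\|G(h,-h)-G(0,0)\|=M|h|$, condition (5) fails in every neighbourhood of the solution. The theorems of [1,9,10] therefore do not apply.

Theorem 1 applies with $L=\nu=0$ and gives $q_0=\sqrt{M/(1-M)}$. For example, $M=0.4$ and $r=0.02$ give $a+2b+c<0.95$ and $r/C>0.0026$.

The factor $q_0$ is asymptotically exact as $M\to0$. Indeed,

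$$-g_k=M\int_{-1}^1|x_k+td_k|\,dt\ge M\max\{2|x_k|,\ \theta_k\}.$$

For small positive initial values, (16) and (27) show that all iterates are positive. They also show that, for any $M'\in(0,M)$ and all large $k$, we have $x_{k+1}\ge M'(x_{k-1}-x_k)$. If $\tau>0$ solves $\tau^2+M'\tau=M'$, this inequality can be written as

$$x_{k+1}+(M'+\tau)x_k\ge\tau\big(x_k+(M'+\tau)x_{k-1}\big).$$

Hence $\limsup x_k^{1/k}\ge\tau$. Letting $M'\to M$, we obtain

$$\frac{\sqrt{M^2+4M}-M}2\le\limsup_{k\to\infty}x_k^{1/k}\le\sqrt{\frac M{1-M}}.$$

Both bounds are equivalent to $\sqrt M$ as $M\to0$. In the smooth Example 1 with $L=0$, the factor is $2M$. So removing (5) preserves the threshold, but it can slow the convergence.

**Example 3.** *Without a restriction such as (14), condition (6) is insufficient. The constant $4$ in (24) cannot be replaced by any number below $20/\sqrt{29}\approx3.71$.*

Let $P$ be an $n\times n$ matrix with $\|P\|<1/2$. Put $F(x)=(x,1)$ and $G(x)=(0,\,x^TPx)$. Let the last row of $G(u,v)$ be $(Pu+P^Tv)^T$, and let the other rows vanish. This is a divided difference satisfying (4) with $M=\|P\|$, and (13) holds with $L=0$.

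The map $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is smooth. By (27), the eigenvalues of its Jacobian at the origin are the roots of

$$\det\big(\lambda^2I+(2\lambda-1)P+P^T\big)=0. \tag{28}$$

A fixed point of a twice continuously differentiable map is unstable if the Jacobian has an eigenvalue of modulus greater than $1$ (see [7, Section 5.1]).

(a) Let $n=2$ and

$$P=t\begin{pmatrix}1/10&1/4\\-1/4&1/10\end{pmatrix},\qquad M=\frac{t\sqrt{29}}{20}.$$

With $\xi=1/10-i/4$, the determinant in (28) has the factor $\lambda^2+t(2\xi\lambda+i/2)$. For $t=1$ this factor has the simple root $\lambda=(-3+4i)/5$, of modulus $1$. At this point

$$\frac1\lambda\frac{d\lambda}{dt}=\frac1{2(1+\xi/\lambda)},$$

which has positive real part because $|\xi|<1$. Hence $x^*$ is unstable for all $t>1$ sufficiently close to $1$. This proves both assertions.

(b) Instability also occurs for the componentwise divided difference, which is known to differ from (7) at first order in general [6]. Let $n=5$, and let $P$ have entries $4/9$ on the first subdiagonal and zeros elsewhere. Then $G(u,v)$ is the componentwise divided difference and $2M=8/9<1$. The determinant in (28) equals

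$$\lambda^2\Big(\lambda^4-\tfrac{16}{81}(2\lambda-1)\Big)\Big(\lambda^4-\tfrac{16}{27}(2\lambda-1)\Big).$$

The last factor is $(\lambda-\frac23)^2(\lambda^2+\frac43\lambda+\frac43)$, which has roots of modulus $2/\sqrt3>1$.

In both cases $G(u,v)$ is linear in $(u,v)$, so the second-order divided difference can be taken constant. The symmetry implicit in the derivation of (5) is therefore essential to [10, Theorem 1].

**Example 4.** *In Theorem 1, condition (13) cannot be replaced by (3), even when $\nu=0$.*

We construct problems with $L=0.746$ and $M=1/8$, so that (6) holds, for which (2) has cycles arbitrarily close to $x^*$. Consequently there is no positive radius depending only on the constants of Theorem 1.

Let $n=2$, $S=\{x:|x^{(2)}|\le x^{(1)}/4\}$ and $\varphi(x)=\|x\|^2/2-\operatorname{dist}(x,S)^2$. If $\Pi$ is the projection onto the convex cone $S$, then $\nabla\varphi=2\Pi-I$, which is $1$-Lipschitz. Take $G=(0,\,-\varphi/4)$ with the divided difference (7). Then (4) and (8) hold with $M=1/8$.

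Put $v_\pm=(1,\pm1/2)$, and write $s_+=\max\{s,0\}$. We have

$$\nabla\varphi(1,s/2)=(1,s/2)-\tfrac{16}{17}\big(|s|-\tfrac12\big)_+\big(-\tfrac14,\ \operatorname{sign}s\big).$$

Averaging over $s\in[-1,3]$ and using symmetry, we find that the mean of $\nabla\varphi$ over the segment $[v_\mp,\,2v_\pm-v_\mp]$ is $T_\pm=(81,\mp14)/68$. Hence

$$\frac{\|v_--T_+/4\|^2}{\|v_+\|^2}=\frac45\cdot\frac{191^2+122^2}{272^2}<0.5555<L^2. \tag{29}$$

For $\kappa$ close to $1$, we now construct a $C^1$ function $\psi$, positively homogeneous of degree two and even in $x^{(2)}$, such that

$$\nabla\psi(v_\pm)=\kappa v_\mp-T_\pm/4,\qquad\|\nabla\psi(x)\|\le L\|x\|. \tag{30}$$

In polar coordinates $(\varrho,\vartheta)$, $|\vartheta|\le\pi$, put $\psi=\varrho^2\Psi(\vartheta)$. Then $\|\nabla\psi\|^2=\varrho^2(4\Psi^2+\Psi'^2)$. The first condition in (30) prescribes $\Psi(\vartheta_0)=c_0$ and $\Psi'(\vartheta_0)=c_1$ at $\vartheta_0=\arctan(1/2)$. By (29), $4c_0^2+c_1^2<L^2$ when $\kappa$ is close to $1$. Let $\chi(s)=s\,[(1-s^2)_+]^2$, so that $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. For small $\tau>0$, the function

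$$\Psi(\vartheta)=c_0+c_1\tau\,\chi\big((|\vartheta|-\vartheta_0)/\tau\big)$$

gives (30).

Take $F(x)=(x,\,1-\psi(x))$. By homogeneity and (30), it satisfies (3) with the constant $L$. If $x_k=tv_\pm$ and $x_{k-1}=tv_\mp$ with $t>0$, then $g_k=-t\kappa v_\mp$. By (27), $x_{k+1}=tv_\mp$ provided that

$$\kappa\Big(1-t^2\big(\psi(v_+)+\tfrac14\varphi(v_+)+\tfrac12\kappa\big)\Big)=1.$$

By Euler's identity, $\psi(v_+)=\frac12v_+^T(\kappa v_--T_+/4)$ is affine in $\kappa$. The implicit function theorem therefore gives a solution $\kappa(t)\to1$ as $t\to0$. For every small $t>0$ we obtain a problem on which (2) alternates between $tv_+$ and $tv_-$.

**Example 5.** *Comparison of radii.*

The test problem of [10] has $D=(-1,1)$ and

$$F(x)=(x+\mu,\ \lambda x^3+x-\mu,\ 0),\qquad G(x)=(0,\ 0,\ \lambda|x^3-1|-\lambda).$$

Its constants are $\sigma=\sqrt2$, $\eta=\sqrt2|\mu|$, $L=6|\lambda|$, $M=3|\lambda|$ and $N=|\lambda|$. We apply Theorem 2 with $L_0=L$ and $R=1/3$.

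| $\lambda$ | $\mu$ | $r_*$ from [10] | $r_1$ from Theorem 2 |
|---|---|---|---|
| 0.35 | 0 | 0.1076 | 0.2057 |
| 0.1 | 0.3 | 0.2676 | 0.3333 |

Table 1. Radii of convergence, rounded to four decimals.

In the first row, $r_1$ solves $2.8r^2+6.3r=\sqrt2$. In the second row, $p(1/3)\approx0.854$, so $r_1$ is limited only by the domain.

## 3 Conclusions

Method (2) converges locally under the sharp condition $B\eta(L(0+)+2M)<1$ without any hypothesis on second-order divided differences, provided that $F'$ satisfies (13), $G'$ is $2M$-Lipschitz, and (14) holds with $\nu(0+)=0$. The restrictions on $F'$ and on the divided difference cannot be dropped. Under (3) and (4) alone, the optimal coefficient of $M$ lies between $20/\sqrt{29}$ and $4$; we have not determined its exact value. Under (3)–(5), the radius of [10] is enlarged whenever the domain allows, and it no longer depends on $\|A_*\|$. We do not claim that either of our radii is optimal.
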